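# The online cost of effective a posteriori error bounds for balancing-related model order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An a posteriori error bound for a reduced order model should be rigorous, cheap and close to the true error. We determine how far these demands are compatible for the $L^2$ output error of asymptotically stable single-input single-output linear systems on $[0,T]$. The cost is the number $m$ of real variables that the online phase carries through time. These must depend continuously on the input, but the algorithm may be nonlinear and time-varying. Closeness is measured by the effectivity, the worst ratio of bound to error over all square-integrable inputs. We show that the best effectivity is governed by the $m$-th rightmost zero of the error system, with zeros at infinity counted first. If this zero is finite and in the open right half-plane, the effectivity grows exponentially in $T$, and we find its exact order. For Balanced Truncation and Balanced Singular Perturbation Approximation we construct models of order $N$, with arbitrarily prescribed distinct Hankel singular values, for which an effectivity bounded in $T$ requires $N+n+1$ variables at every reduced order $n$. That many variables suffice to compute the error exactly. For error systems with nonzero feedthrough we also determine the required memory in bits to leading order, without any continuity assumption.

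## 1 Introduction

Let a full order model (FOM)
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf bu,\qquad y=\mathbf c\mathbf x+du,\qquad \mathbf x(t)\in\mathbb R^N,$$
be approximated on $[0,T]$ by a reduced order model (ROM) of the same form, with order $n<N$ and output $y_{\rm r}$. Their transfer functions are $G$ and $G_{\rm r}$. The error system has the transfer function $\breve G=G-G_{\rm r}$ and maps the input to the reduction error
$$E=\mathcal Eu:=y-y_{\rm r}.$$
We write $\|\cdot\|$ for the norm of $L^2_T=L^2(0,T)$ and $|\cdot|$ for the Euclidean norm. The following is assumed throughout.

**Assumption 1.** The FOM and the ROM are real and asymptotically stable, have scalar input and output, and start from zero. Moreover $\breve G\not\equiv0$, and every $u\in L^2_T$ is an admissible input.

Balanced Truncation (BT) and Balanced Singular Perturbation Approximation (SPA) satisfy the a priori bound $\|E\|\le\alpha\|u\|$, where $\alpha$ is twice the sum of the neglected Hankel singular values (HSVs) [5, 12]. Liljegren-Sailer [11] turned it into a rigorous a posteriori bound whose online phase needs only $2K+1$ Fourier coefficients of $u$ and its norm. In his experiments this gains about an order of magnitude, at a cost independent of $N$, and he suggests trying other signal generators. We ask how much can be gained by any rigorous scheme of a given online size.

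An *error bound* is a map $\gamma:L^2_T\to[0,\infty]$ with $\gamma(u)\ge\|\mathcal Eu\|$ for all $u$. Its *effectivity* is the smallest $\eta$ such that
$$\gamma(u)\le\eta\,\|\mathcal Eu\|\qquad\text{for all }u\in L^2_T,$$
and is infinite if there is none. Let $\eta_m(T)$ be the infimum of the effectivities of all bounds that carry $m$ real variables through time, these being continuous in the input (Definition 3). Offline work is unrestricted. The bound of [11] has $m=2K+2$. Simulating both models and integrating $E^2$ shows that $\eta_{N+n+1}(T)=1$.

We prove three results. Let $z_1,z_2,\dots$ be the zeros of $\breve G$, with those at infinity first and the others in order of decreasing real part.

- The effectivity $\eta_m(T)$ stays bounded as $T\to\infty$ if and only if $m$ exceeds the number of zeros in the closed right half-plane, infinity included. If $z_m$ is finite and $\operatorname{Re}z_m>0$, then $\eta_m(T)=e^{T\operatorname{Re}z_m+o(T)}$, and we determine it up to a constant factor (Theorem 8).
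- For BT and for SPA, and for any distinct positive HSVs, there is a FOM for which $\eta_{N+n}(T)\to\infty$ at every order $1\le n<N$ (Theorem 9). Thus no decay of the HSVs, however fast, guarantees that bounded effectivity can be had with even one variable fewer than the exact computation uses.
- If $\breve G(\infty)\ne0$, the number of bits needed to bound the error within a factor of two, apart from overflow and underflow, is $T\sum_j(\operatorname{Re}z_j)^+/\ln2+o(T)$ (Theorem 11).

Besides [11], the closest earlier work consists of the residual bounds of [7] and their refinements by auxiliary reduced models, see [16] and the references there. These papers construct particular bounds. Lower bounds such as [5, 15] concern the reduction error itself. We know of no earlier lower bound on the online cost of certifying it. That a ROM can be read as an interpolant at the zeros of $\breve G$ is the viewpoint of [4]. That nonminimum phase zeros produce small singular values on long intervals is well known [2, 13]. Our contribution is to show that this obstructs every algorithm of the above kind, by a precise amount, and that balancing can produce the largest possible number of such zeros.

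Section 2 collects facts on zero dynamics. Section 3 defines the online dimension and derives a lower bound for each $T$. Section 4 locates the zeros of the BT error for a family of FOMs. The main results are proven in Section 5 and illustrated in Section 6.

## 2 Zero dynamics of the error system

Let $q\le N+n$ be the McMillan degree of $\breve G$ and $r$ its relative degree. We set $z_1=\dots=z_r=\infty$, with real part $+\infty$, and list the finite zeros with multiplicity so that $\operatorname{Re}z_{r+1}\ge\dots\ge\operatorname{Re}z_q$. The letter $C$ denotes positive constants that may depend on the system but not on $T$. The $k$-th largest singular value is written $s_k(\cdot)$.

Polynomial division gives
$$1/\breve G(s)=\pi(s)+\mathbf h(s\mathbf I-\mathbf Z)^{-1}\mathbf g,$$
where $\pi$ has degree $r$ and $(\mathbf Z,\mathbf g,\mathbf h)$ is minimal of order $q-r$. The eigenvalues of $\mathbf Z$ are the finite zeros. Hence
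$$\pi(\tfrac d{dt})E=u-\mathbf h\boldsymbol\xi,\qquad \dot{\boldsymbol\xi}=\mathbf Z\boldsymbol\xi+\mathbf gE\tag{1}$$
realizes $\breve G$ with the state $(E,\dots,E^{(r-1)},\boldsymbol\xi)\in\mathbb R^q$. This is the usual normal form [9]. Having order $q$, it is minimal and asymptotically stable. It also shows that $\mathcal E$ is injective.

We denote by $\breve{\mathbf x}_u(\tau)$ the state of (1) at time $\tau$ under the input $u$. Its last block is
$$\mathcal R_\tau E:=\int_0^\tau e^{(\tau-t)\mathbf Z}\mathbf g\,E(t)\,dt.$$
Let $\mu_t>0$ be the square root of the smallest eigenvalue of the observability Gramian of (1) over $[0,t]$.

Yamamoto's theorem [18] states that, for a square matrix $\mathbf X$, the numbers $s_k(\mathbf X^j)^{1/j}$ converge to the $k$-th largest modulus of an eigenvalue of $\mathbf X$. Applied to $e^{\mathbf Z}$, it yields
$$\lim_{T\to\infty}T^{-1}\ln s_k(e^{T\mathbf Z})=\operatorname{Re}z_{r+k}.\tag{2}$$

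**Lemma 2.** *Let $1\le k\le q-r$ and $T\ge3$. Then $s_k(\mathcal R_{T-1})\ge C^{-1}s_k(e^{T\mathbf Z})$. If $\operatorname{Re}z_{r+k}\ge0$, then also $s_k(\mathcal R_{T-1})\ge C^{-1}\sqrt T$.*

*Proof.* For $\mathbf a\in\mathbb R^{q-r}$,
$$\|\mathcal R_{T-1}^*\mathbf a\|^2=\int_0^{T-1}|\mathbf g^\top e^{t\mathbf Z^\top}\mathbf a|^2dt.$$
By controllability, the part of this integral over $[t,t+1]$ is at least $C^{-1}|e^{t\mathbf Z^\top}\mathbf a|^2$. The choice $t=T-2$ and the Courant–Fischer principle give the first claim. Integrating over $t$ instead gives
$$\|\mathcal R_{T-1}^*\mathbf a\|^2\ge C^{-1}\int_0^{T-2}|e^{t\mathbf Z^\top}\mathbf a|^2dt.$$

Now let $\mathbf a$ lie in the spectral subspace of $\mathbf Z^\top$ for the closed right half-plane, which has dimension at least $k$. Its component in some generalized eigenspace has norm at least $C^{-1}|\mathbf a|$. This component evolves as $e^{zt}P(t)$, with $\operatorname{Re}z\ge0$ and a vector polynomial $P$ of degree less than $q$. Therefore $|e^{t\mathbf Z^\top}\mathbf a|\ge C^{-1}|P(t)|$. Rescaling to $[0,1]$ and the equivalence of norms on such polynomials show that $\int_0^L|P|^2dt\ge C^{-1}L|P(0)|^2$ for all $L>0$. The second claim follows. ∎

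## 3 Error bounds of a given online dimension

### 3.1 Online dimension

For inputs $u,v$ and $0<\tau<T$, let $u\diamond_\tau v$ be the input that equals $u$ up to time $\tau$ and $v$ afterwards.

**Definition 3.** An error bound $\gamma$ has *online dimension at most $m$* if for every $\tau\in(0,T)$ there is a map $\zeta_\tau:L^2_T\to\mathbb R^m$, continuous on finite-dimensional subspaces, such that
$$\zeta_\tau(u)=\zeta_\tau(v)\quad\Longrightarrow\quad\gamma(u\diamond_\tau v)=\gamma(v).\tag{3}$$
The infimum of the effectivities of these bounds is $\eta_m(T)$.

The basic example is an arbitrary function of the final state of an equation $\dot\zeta=F(t,\zeta,u)$ in $\mathbb R^m$ whose solution is unique and depends continuously on $u$. Here $\zeta_\tau(u)=\zeta(\tau)$. For the bound of [11], the variables are the running integrals for the Fourier coefficients and for $\|u\|^2$. For bounds of the type in [7, 16], they are the states of the reduced models together with a few running integrals.

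**Remark 4.** The definition also covers a fixed sequence of forward and backward sweeps ending at $T$, as in adjoint-based estimators. Trajectories may be stored for later sweeps at no charge. One lets $\zeta_\tau$ list all values handed across $\tau$ in either direction, again assumed continuous in $u$. If two inputs have the same list, induction over the crossings shows that the run on $u\diamond_\tau v$ agrees with the run on $u$ before $\tau$ and with the run on $v$ after $\tau$. This gives (3).

### 3.2 A lower bound for each time horizon

Splicing two inputs is a standard device of communication complexity [10], and real-valued messages were studied in [1]. We combine it with the Borsuk–Ulam theorem, as used for nonlinear widths in [3]. That theorem says that a continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at some pair of antipodal points.

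On $(\tau,T)$, the difference $\mathcal E(u\diamond_\tau v)-\mathcal Ev$ is the free response of (1) to the state $\breve{\mathbf x}_u(\tau)-\breve{\mathbf x}_v(\tau)$. Since $\gamma$ is an error bound, (3) therefore implies
$$\zeta_\tau(u)=\zeta_\tau(v)\quad\Longrightarrow\quad\gamma(v)+\|\mathcal Ev\|\ge\mu_{T-\tau}\,|\breve{\mathbf x}_u(\tau)-\breve{\mathbf x}_v(\tau)|.\tag{4}$$

A direct use of Borsuk–Ulam would need $m+1$ independent inputs. The next lemma needs only $m$, because the bound must also remember the error committed in the past. This extra dimension makes our counts exact.

**Lemma 5.** *Let $\gamma$ have online dimension at most $m$ and effectivity $\eta<\infty$, and let $0<\tau<T$. Every $m$-dimensional subspace $V\subset L^2_T$ contains some $v\ne0$ with*
$$(\eta+1)\|\mathcal Ev\|\ge2\mu_{T-\tau}\,|\breve{\mathbf x}_v(\tau)|.$$

*Proof.* Choose $u_0\ne0$ supported in $[0,\tau]$ with $\breve{\mathbf x}_{u_0}(\tau)=0$. This imposes only $q$ linear conditions. Apply Borsuk–Ulam to
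$$(v,\rho)\mapsto\zeta_\tau\big(v+\max(\rho,0)\,u_0\big)$$
on the unit sphere of $V\times\mathbb R$. Of the two antipodal points obtained, select one with $\rho\le0$. Then
$$\zeta_\tau(v)=\zeta_\tau(u),\qquad u:=-v+|\rho|u_0.$$
If $v=0$, then $u=u_0$, and (3) gives $\gamma(u_0)=\gamma(0)=0$. This is impossible because $\mathcal Eu_0\ne0$. Hence $v\ne0$. As $\breve{\mathbf x}_u(\tau)=-\breve{\mathbf x}_v(\tau)$, the claim follows from (4). ∎

**Lemma 6.** *Let $0<\tau<T$. If $1\le m\le r$, then $\eta_m(T)=\infty$. If $r<m\le q$, then*
$$\eta_m(T)\ge\mu_{T-\tau}\,s_{m-r}(\mathcal R_\tau).$$

*Proof.* Suppose that $\gamma$ is as in Lemma 5. By (1), every smooth function $E$ vanishing near $0$ is the error of an input that depends linearly on $E$. The state at time $\tau$ is $(\boldsymbol\phi,\mathcal R_\tau E)$, where $\boldsymbol\phi=(E(\tau),\dots,E^{(r-1)}(\tau))$. The resulting pairs $(E,\boldsymbol\phi)$ are dense in $L^2_T\times\mathbb R^r$. Indeed, adding a polynomial times a narrow cutoff around $\tau$ changes $\boldsymbol\phi$ arbitrarily, at an arbitrarily small cost in $L^2_T$.

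Let $U\subset L^2_T\times\mathbb R^r$ be any subspace of dimension $m$. Approximate a basis of $U$ by such pairs. The approximants, and hence their inputs, are eventually linearly independent. Apply Lemma 5 to the span of these inputs, normalize the coefficient vector of $v$, and pass to a convergent subsequence. We obtain a nonzero $(E,\boldsymbol\phi)\in U$ with
$$(\eta+1)\|E\|\ge2\mu_{T-\tau}\,|(\boldsymbol\phi,\mathcal R_\tau E)|.$$
This inequality forces $E\ne0$.

If $m\le r$, the choice $U\subset\{0\}\times\mathbb R^r$ gives a contradiction. Otherwise take $U=U'\times\mathbb R^r$, where $U'$ is spanned by the leading $m-r$ right singular vectors of $\mathcal R_\tau$. Then $2\eta\ge\eta+1\ge2\mu_{T-\tau}s_{m-r}(\mathcal R_\tau)$. ∎

## 4 Zeros of the balanced truncation error

Let $\sigma_1>\dots>\sigma_N>0$ be given. With a parameter $M>1$, define
$$\lambda_j=(-1)^{j-1}\sigma_j,\quad b_j=\sqrt{2\sigma_jM^j},\quad c_j=(-1)^{j-1}b_j,\quad A_{ij}=-\frac{b_ic_j}{\lambda_i+\lambda_j},\tag{5}$$
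and $d=0$. This is Ober's balanced canonical form [14] with alternating signs. The use of widely separated time scales is familiar from examples for the sharpness of a priori bounds [5].

**Lemma 7.** *For sufficiently large $M$, the system (5) is asymptotically stable and balanced with HSVs $\sigma_1,\dots,\sigma_N$. For every $1\le n<N$, its BT error has $q=N+n$ and $r=1$, and all its finite zeros lie in the open right half-plane.*

*Proof.* For $1\le n\le N$, let $\mathbf A_n$ and $G_n$ be the state matrix and transfer function of the first $n$ states.

*A formula for $G_n$.* For $S\subset\{1,\dots,n\}$ put
$$\omega_S(s)=\prod_{j\in S}\frac{M^j}{s}\prod_{\substack{i<j\\ i,j\in S}}\kappa_{ij},\qquad\kappa_{ij}=\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)^2>0.$$
Expansion in principal minors and Cauchy's determinant formula give $\det(\mathbf I-\mathbf A_n/s)=\sum_S\omega_S(s)$. The same expansion is used for multi-soliton solutions [8].

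Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Replacing $\mathbf A_n$ by $e^{x\boldsymbol\Lambda}\mathbf A_ne^{x\boldsymbol\Lambda}$ multiplies $\omega_S$ by $\exp(2x\sum_{j\in S}\lambda_j)$. The matrix $-(\boldsymbol\Lambda\mathbf A_n+\mathbf A_n\boldsymbol\Lambda)$ has the entries $b_ic_j$. The logarithmic derivative of the determinant at $x=0$ is therefore
$$G_n(s)=\frac{\sum_S\big(2\sum_{j\in S}\lambda_j\big)\,\omega_S(s)}{\sum_S\omega_S(s)}.$$

*Separation of scales.* Fix $i\in\{1,\dots,N\}$, put $s=M^ip$, and let $M\to\infty$. The power of $M$ in $\omega_S$ is $\sum_{j\in S}(j-i)$. For $i>n$ it is largest only at $S=\emptyset$. For $i\le n$ it is largest exactly at $\{i+1,\dots,n\}$ and $\{i,\dots,n\}$, and the second of these terms is $\beta_{i,n}/p$ times the first, where $\beta_{i,n}=\prod_{i<j\le n}\kappa_{ij}$. Consequently, locally uniformly for $\operatorname{Re}p>0$,
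$$G_n(M^ip)\to\begin{cases}\displaystyle2\sum_{i<j\le n}\lambda_j+\frac{2\lambda_i\beta_{i,n}}{p+\beta_{i,n}},&i\le n,\\[2mm]0,&i>n.\end{cases}\tag{6}$$

For $i\le n$, the determinant divided by $\omega_{\{i+1,\dots,n\}}$ tends to $1+\beta_{i,n}/p$, locally uniformly for $p\ne0$. By Hurwitz's theorem, $\mathbf A_n$ has the $n$ eigenvalues $-M^i(\beta_{i,n}+o(1))$, so it is asymptotically stable for large $M$. Direct substitution shows that $\boldsymbol\Sigma=\operatorname{diag}(\sigma_j)$ satisfies
$$\mathbf A\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf A^\top=-\mathbf b\mathbf b^\top,\qquad\mathbf A^\top\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf A=-\mathbf c^\top\mathbf c.$$
Thus (5) is balanced, and the BT error is $\breve G=G_N-G_n$.

*Scales of the neglected states.* Put $\ell_i=\sum_{i<j\le N}\lambda_j$. For $i<N$, this alternating sum is nonzero and has the sign of $\lambda_{i+1}$. For $n<i<N$, formula (6) gives
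$$\breve G(M^ip)\to2\,\frac{\ell_ip+\ell_{i-1}\beta_{i,N}}{p+\beta_{i,N}}.$$
Since $\ell_i\ell_{i-1}<0$, this limit has a positive zero.

*Scales of the retained states.* Let $i\le n$ and $\kappa=\prod_{j>n}\kappa_{ij}$, so that $\beta_{i,N}=\kappa\beta_{i,n}$. Then
$$\breve G(M^i\beta_{i,n}p)\to2\ell_n-\frac{2\lambda_i(1-\kappa)p}{(p+\kappa)(p+1)}.$$
Set
$$X=\sum_{j>n}\frac{\lambda_j}{\lambda_i},\qquad Y=\sum_{j>n}\operatorname{artanh}\frac{\lambda_j}{\lambda_i}.$$
We have $\kappa=e^{-4Y}$, and so $(1-\kappa)/(1+\kappa)=\tanh2Y$. The zeros of the limit are the roots of
$$p^2-(1+\kappa)\Big(\frac{\tanh2Y}{X}-1\Big)p+\kappa.$$
Both have positive real part if $\tanh(2Y)/X>1$.

To verify this inequality, let $t_l=\sigma_{n+l}/\sigma_i$, with $t_l=0$ for $l>N-n$, and let
$$I=[t_2,t_1]\cup[t_4,t_3]\cup\dots\subset[0,1).$$
Both $X$ and $Y$ have the sign of $\lambda_{n+1}/\lambda_i$, and $|X|\in(0,1)$ is the measure of $I$. As $(1-t^2)^{-1}$ is increasing,
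$$|Y|=\int_I\frac{dt}{1-t^2}\ge\int_0^{|X|}\frac{dt}{1-t^2}=\operatorname{artanh}|X|.$$
This is a case of Szegő's inequality for alternating sums. It gives $\tanh2|Y|>|X|$, as required.

*Counting.* By Hurwitz's theorem, all these zeros persist for large $M$, and zeros at different scales are distinct. Hence $\breve G$ has at least $(N-n-1)+2n=N+n-1$ zeros in the open right half-plane. It is nonzero, strictly proper and of degree at most $N+n$. Therefore $q=N+n$, $r=1$, and there are no other finite zeros. One $M$ serves all of the finitely many $n$. ∎

## 5 Limits of a posteriori error bounds

### 5.1 Optimal effectivity for a given system

The lower bound of Section 3 is complemented here by two constructions. The second uses the idea of [11]: treat a low-dimensional part of the signal exactly, and apply an a priori bound to the remainder.

**Theorem 8 (Optimal effectivity).** *Let Assumption 1 hold and let $1\le m\le q$. If $z_m=\infty$, then $\eta_m(T)=\infty$ for every $T>0$. Otherwise, the following holds for $T\ge3$.*

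1. *If $\operatorname{Re}z_m>0$, then*
$$C^{-1}s_{m-r}(e^{T\mathbf Z})\le\eta_m(T)\le C\,s_{m-r}(e^{T\mathbf Z}).$$
*In particular, $T^{-1}\ln\eta_m(T)\to\operatorname{Re}z_m$.*
2. *If $\operatorname{Re}z_m=0$, then $C^{-1}\sqrt T\le\eta_m(T)\le CT^q$.*
3. *If $\operatorname{Re}z_m<0$, then $\eta_m(T)\le C$.*

*For $m>q$ we have $\eta_m(T)=1$.*

*Proof.* The lower bounds follow from Lemmas 6 and 2, with $\tau=T-1$ in cases 1 and 2. The limit in case 1 follows from the two-sided estimate and (2). For $m>q$, simulate (1) and integrate $E^2$. It remains to prove the upper bounds in cases 1–3.

We factor $\breve G=G_0H$ with real stable factors, where $H$ has relative degree $r$. Let $f$ be the response of $H$ to $u$, and let $\mathcal E_0$ be the input-output map of $G_0$. Then $E=\mathcal E_0f$, the map $\mathcal E_0$ is invertible on $L^2_T$, and $\|\mathcal E_0\|\le\alpha_0:=\|G_0\|_{H_\infty}$.

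*Cases 2 and 3.* Let $\nu\le m-1$ be the number of indices $j$ with $\operatorname{Re}z_j>\operatorname{Re}z_m$, and take
$$H(s)=(s+1)^{-\nu}\prod_{r<j\le\nu}(s-z_j),\qquad\gamma(u)=\alpha_0\|f\|.$$
This bound has online dimension at most $\nu+1$ and effectivity at most $\alpha_0\|\mathcal E_0^{-1}\|$. The poles of $1/G_0$ are among $-1$ and $z_{\nu+1},\dots,z_q$. Its convolution kernel is therefore $O(1+t^{q-1})$ in case 2 and integrable in case 3. Young's inequality gives both claims.

*Case 1.* Take $H(s)=(s+1)^{-r}$ and $k=m-r$. Let $\mathbf Z_+$ be the restriction of $\mathbf Z$ to its spectral subspace for the open right half-plane, written in an orthonormal basis. Partial fractions give
$$1/G_0(s)=H_-(s)+\mathbf h_+(s\mathbf I-\mathbf Z_+)^{-1}\mathbf g_+,$$
where $H_-$ is proper and has its poles in the closed left half-plane. If $\mathcal H_-$ is the input-output map of $H_-$, then
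$$\begin{aligned}(\mathcal E_0^{-1}E)(t)={}&(\mathcal H_-E)(t)-\int_t^T\mathbf h_+e^{(t-t')\mathbf Z_+}\mathbf g_+E(t')\,dt'\\&+\mathbf h_+e^{(t-T)\mathbf Z_+}\;e^{T\mathbf Z_+}\int_0^Te^{-t'\mathbf Z_+}\mathbf g_+E(t')\,dt'.\end{aligned}$$
The first term has operator norm $O(T^q)$, as above. Since $-\mathbf Z_+$ is asymptotically stable, the second term is bounded uniformly in $T$, and so are the two operators surrounding $e^{T\mathbf Z_+}$ in the third.

Replace $e^{T\mathbf Z_+}$ by a best approximation of rank $k-1$. The error is $s_k(e^{T\mathbf Z_+})\le s_k(e^{T\mathbf Z})$, and the latter grows exponentially by (2). Hence
$$\mathcal E_0^{-1}=\mathcal K+\mathcal S,\qquad\operatorname{rank}\mathcal K\le k-1,\qquad\|\mathcal S\|\le C\,s_k(e^{T\mathbf Z}).$$

Let $w$ be the orthogonal projection of $f$ onto the range of $\mathcal K$, and define the error bound
$$\gamma(u)=\|\mathcal E_0w\|+\alpha_0\|f-w\|.$$
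It requires $r$ filter states, at most $k-1$ inner products with $f$, and $\|f\|^2$. Its online dimension is thus at most $m$. Since $\|f-w\|\le\|f-\mathcal KE\|=\|\mathcal SE\|$, we conclude
$$\gamma(u)\le\|E\|+2\alpha_0\|f-w\|\le(1+2\alpha_0\|\mathcal S\|)\,\|E\|.\qquad∎$$

### 5.2 The worst case for BT and SPA

**Theorem 9 (No saving in the worst case).** *Let $N\ge2$ and $\sigma_1>\dots>\sigma_N>0$. For each of BT and SPA there are a FOM of order $N$ with these HSVs and a number $\vartheta>0$ such that, for all $1\le n<N$ and $T\ge3$,*
$$\begin{aligned}\text{BT:}&\quad\eta_{N+n}(T)\ge C^{-1}e^{\vartheta T},\\ \text{SPA:}&\quad\eta_{N+n-1}(T)\ge C^{-1}e^{\vartheta T},\qquad\eta_{N+n}(T)\ge C^{-1}\sqrt T.\end{aligned}$$
*If $T>0$ and $\eta<\infty$ are prescribed, the FOM can be chosen so that $\eta_{N+n}(T)>\eta$ for all $n$. In contrast, $\eta_{N+n+1}(T)=1$ always holds.*

*Proof.* For BT, combine Lemma 7 with Theorem 8.

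For SPA, take the reciprocal of (5), that is, the system
$$(\mathbf A^{-1},\ \mathbf A^{-1}\mathbf b,\ -\mathbf c\mathbf A^{-1},\ -\mathbf c\mathbf A^{-1}\mathbf b).$$
It has the transfer function $G_N(1/s)$, is balanced with the same HSVs, and its SPA of order $n$ is $G_n(1/s)$ [12]. By Lemma 7, the error has degree $N+n$, with one zero at the origin and $N+n-1$ zeros in the open right half-plane. Cases 1 and 2 of Theorem 8 apply.

Finally, replace $(\mathbf A,\mathbf b,\mathbf c)$ by $(a\mathbf A,\sqrt a\,\mathbf b,\sqrt a\,\mathbf c)$ in either FOM. This preserves the HSVs, commutes with both reduction methods, and turns $\eta_m(T)$ into $\eta_m(aT)$. A large $a$ proves the claim for prescribed $T$ and $\eta$. ∎

**Remark 10.** The lower bounds also apply to error estimates that are not rigorous. If an estimate of online dimension at most $m$ always lies between $\kappa_1\|E\|$ and $\kappa_2\|E\|$, with $\kappa_1>0$, then $\kappa_2/\kappa_1\ge\eta_m(T)$.

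They concern relative accuracy over all inputs, and they do not rule out good absolute accuracy. For instance, a finer ROM with output $y'_{\rm r}$ and a priori constant $\alpha'$ gives the bound $\|y'_{\rm r}-y_{\rm r}\|+\alpha'\|u\|$, which is at most $\|E\|+2\alpha'\|u\|$. Bounds that hold only with high probability are not covered either.

### 5.3 Finite memory

Some regularity is needed in Definition 3, since otherwise one real number could encode the whole past. Digital algorithms are not continuous, but they have finite memory, and the same zeros determine how much they need.

Let $T$ be an integer. We say that an error bound *uses $B$ bits* if (3) holds at every integer $\tau\in(0,T)$ with an arbitrary map $\zeta_\tau$ taking at most $2^B$ values. Computations within a unit time interval are free. For $\theta\ge0$, let $B_\theta(T)$ be the least $B$ for which such a bound satisfies
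$$\gamma(u)\le2e^{\theta T}\|\mathcal Eu\|+e^{-T^2}\qquad\text{for }\|u\|\le1.\tag{7}$$
The restriction on $u$ and the last term allow for overflow and underflow. We write $a^+=\max(a,0)$. The volume argument below is that of the data-rate theorems of networked control [17], where unstable poles play the role of our zeros.

**Theorem 11 (Memory in bits).** *Let Assumption 1 hold and $\breve G(\infty)\ne0$. Then*
$$\lim_{T\to\infty}\frac{B_\theta(T)}T=\frac1{\ln2}\sum_{j=1}^q(\operatorname{Re}z_j-\theta)^+.$$

*Proof.* Here $r=0$, and the state of (1) is $\boldsymbol\xi$.

*Lower bound.* By (1), $\|\mathcal E^{-1}\|\le e^{CT}=:1/\delta$. All inputs with $\|\mathcal Eu\|\le\delta$ thus have $\|u\|\le1$. For large $T$, they satisfy $\gamma(u)+\|\mathcal Eu\|\le4\delta e^{\theta T}$ by (7). Their states at time $T-1$ fill an ellipsoid with semi-axes $\delta s_j(\mathcal R_{T-1})$. By (4), this ellipsoid is covered by $2^B$ sets of diameter at most $4\delta e^{\theta T}/\mu_1$.

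Let $k$ be the number of zeros with $\operatorname{Re}z_j>\theta$. Projecting onto the $k$ longest axes and comparing volumes gives
$$2^B\ge\prod_{j=1}^k\frac{\mu_1\,s_j(\mathcal R_{T-1})}{4e^{\theta T}}.$$
Lemma 2 and (2) yield the lower bound.

*Upper bound.* Choose coordinates in which $\mathbf Z$ has real Jordan form, with $\xi_j$ belonging to $z_j$. Then (1) gives
$$\sup_{t\le T}|\xi_j(t)|\le CT^qe^{T(\operatorname{Re}z_j)^+}\|E\|.$$
Simulate (1) with input $u$. At each integer time, round the $j$-th state to a floating-point number with relative error at most
$$\varepsilon_j=T^{-q-2}e^{-T(\operatorname{Re}z_j-\theta)^+}$$
and underflow error at most $e^{-T^3}$. Let $\hat{\boldsymbol\xi}$ and $\hat E$ be the computed state and output, and let $D$ be the sum of the norms of all rounding errors. By stability there is a constant $C_0$ with
$$\sup_t|\hat{\boldsymbol\xi}-\boldsymbol\xi|+\|\hat E-E\|\le C_0D.$$
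Hence $\|\hat E\|+C_0D$ lies between $\|E\|$ and $\|E\|+2C_0D$. Using $a^+-(a-\theta)^+\le\theta$, we find
$$D\le T\sum_j\Big(\varepsilon_j\big(\sup_t|\xi_j|+C_0D\big)+e^{-T^3}\Big)\le\frac CT\big(e^{\theta T}\|E\|+D\big)+qTe^{-T^3}.$$
For large $T$ it follows that $D\le C\big(T^{-1}e^{\theta T}\|E\|+Te^{-T^3}\big)$.

Accumulate $\|\hat E\|^2$ and $D$ in two further floating-point numbers, rounded upwards with relative error $T^{-2}$ and the same underflow error. This increases $\|\hat E\|+C_0D$ by at most a factor $1+O(1/T)$ and a term $o(e^{-T^2})$. The result is an error bound satisfying (7).

Return $\infty$ if a stored number exceeds $e^{T^3}$ in modulus. By the estimates above, this does not happen for $\|u\|\le1$ and large $T$. The exponents and accumulators take $O(\log T)$ bits, so the total is $\sum_j\log_2(1/\varepsilon_j)+O(\log T)$. ∎

## 6 Examples

### 6.1 A system of order two (BT)

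The FOMs of Section 4 are stiff, but the obstruction does not depend on stiffness. The system
$$\mathbf A=\begin{bmatrix}-1&4\\-4&-2\end{bmatrix},\qquad\mathbf b=\begin{bmatrix}1\\1\end{bmatrix},\qquad\mathbf c=\begin{bmatrix}1&-1\end{bmatrix},\qquad d=0$$
is balanced with HSVs $1/2$ and $1/4$. BT with $n=1$ gives
$$\breve G(s)=\frac9{s^2+3s+18}-\frac1{s+1}=-\frac{(s-3)^2}{(s+1)(s^2+3s+18)}.$$
The zeros are $\infty,3,3$, and $\mathbf Z$ is similar to a Jordan block of size two. With $\asymp$ denoting equality up to constant factors for $T\ge3$, Theorem 8 yields
$$\eta_1(T)=\infty,\qquad\eta_2(T)\asymp Te^{3T},\qquad\eta_3(T)\asymp T^{-1}e^{3T},\qquad\eta_4(T)=1.$$

### 6.2 Arbitrary systems ($H_2$-optimal reduction)

A zero of $\breve G$ is a moment that the ROM matches. An $H_2$-optimal ROM of order $n$ with simple poles matches $G$ and $G'$ at the mirror images of its poles [6], and it matches $G$ at infinity. Hence $\operatorname{Re}z_{2n+1}>0$. For every FOM reduced in this way under Assumption 1, the effectivity $\eta_{2n+1}(T)$ is infinite or grows exponentially. Bounded effectivity then takes more than twice as many variables as the ROM has states.

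## Conclusion

For stable single-input single-output systems, an error bound with continuous online variables can have effectivity bounded in $T$ exactly when it has one variable for each matched moment in the closed right half-plane, infinity included, and one more. For BT and SPA this number can reach $N+n+1$ for any distinct HSVs. Therefore no choice of signal generators in [11], and no nonlinear or multi-sweep replacement within Definition 3, guarantees bounded effectivity at an online dimension independent of $N$.

The exact polynomial order in case 2 of Theorem 8 remains open, as does the extension to several inputs and outputs. It would also be useful to know which restrictions on the inputs make bounded effectivity possible at a lower cost.
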